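# RESOLUTION-INDEPENDENT RATES OF ACCELERATED BREGMAN OPERATOR SPLITTING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The error bound for the accelerated Bregman operator splitting scheme ABOSVS-II contains the 2-norm of the gradient of the solution. For an image with an edge, this norm blows up as the grid is refined. We ask which rate of convergence survives, for unconstrained total variation problems on periodic dyadic grids with zero initial guess.

We prove upper and lower bounds that hold problem by problem. In the denoising of any bounded image whose limiting solution has a jump, the best scaling of the penalty gives an objective error plus constraint residual of exact order $K^{-2/3}$ after $K$ iterations, on all sufficiently fine grids. For a square wave, the objective error alone has this order. The same holds for the averaged iterates of ADMM with a constant penalty, so the known grid-independent exponent $2/3$ is sharp.

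We then construct a scheme with pixelwise penalties, the same type of backtracking and the same order of cost per iteration. Its objective error after $k$ iterations is $O(k^{-1}\log^2k)$ uniformly in the grid, provided the forward operator, the data and the maximum norm of the solution stay bounded.

*Key words and phrases.* Bregman operator splitting, ADMM, backtracking, total variation, mesh independence, lower bounds, wavelets.

## 1. Introduction

This paper studies how image resolution affects splitting methods for the total variation (TV) reconstruction problem

$$\min_u\ F(u):=H(u)+\psi(Bu),\qquad H(u)=\tfrac12\|Au-f\|^2,\qquad \psi(w)=\nu\int|w|. \tag{1.1}$$

Here $u$ is a real image on a periodic grid with $n=N^d$ pixels, $A$ is a linear operator, $B$ is the discrete gradient, and $\nu>0$. Sums and differences are normalized so that (1.1) discretizes a problem on the unit torus.

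The alternating direction method of multipliers (ADMM) splits off $w=Bu$ and iterates

$$\begin{cases}u_{i+1}\in\arg\min_u\big\{H(u)+\frac\rho2\|Bu-w_i+\lambda_i/\rho\|^2\big\},\\ w_{i+1}=\arg\min_w\big\{\psi(w)+\frac\rho2\|Bu_{i+1}-w+\lambda_i/\rho\|^2\big\},\\ \lambda_{i+1}=\lambda_i+\rho(Bu_{i+1}-w_{i+1}).\end{cases}\tag{1.2}$$

Bregman operator splitting [19] linearizes $H$, after which the first subproblem can be solved by FFT. Barzilai–Borwein (BB) stepsizes with a cumulative line search were added in [4], and Nesterov's acceleration in [14].

In [5], Chen, Li, Ouyang and Pasiliao combined these ideas in the scheme ABOSVS-II. For a horizon $K$ fixed in advance, their Theorem 3.7 bounds the constraint residual by $O(1/K)$ and the objective error by

$$O\Big(\frac{\|u_1-u^*\|^2+C}{K^2}+\frac{\|B(u_1-u^*)\|^2+\nu^2}{K}\Big),\tag{1.3}$$

where $C$ is the line search budget. TV regularization is used because its minimizers have edges, and an edge makes $\|Bu^*\|^2$ of order $N$. Thus (1.3) becomes void on fine grids for exactly the images of interest. *What is the true rate of ABOSVS-II on these images, and can a scheme of the same cost do better?*

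The closest work is by Jacobs, Léger, Li and Osher [11]. They treat the denoising of bounded images by a preconditioned primal-dual method which, with their stepsizes, is (1.2). By comparing its averaged iterates with a mollified minimizer, they obtain the grid-independent rate $O(K^{-2/3})$. To our knowledge this is the best published grid-independent rate for a splitting method on this problem, and no matching lower bound is known. The lower bounds in [13, 15] use specially constructed problems rather than the discrete gradient. For optimization over measures, a related loss of rate of Euclidean gradient methods is analyzed in [2, 6], and [6] shows that an entropic geometry removes it up to a logarithm.

We give two answers.

First, Theorem 3.5 bounds the error of ABOSVS-II from both sides in terms of how well the minimum of $F$ is approximated by images with a gradient of given 2-norm. It applies to any bounded, nonconstant minimizer. The lower bound holds for every scaling of the penalty rule of [5], even one chosen with knowledge of the solution, and whatever steps the line search accepts. For denoising, it gives the exact order $K^{-2/3}$ on fine grids for *every* bounded image whose limiting solution has a jump.

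The error here is the sum of the two quantities estimated in [5], the objective error and the constraint residual. Under a condition on the dual solution, the lower bound also holds for the objective error alone. This gives the exact order $K^{-2/3}$ for the denoising of a square wave, and $K^{-4/5}$ for its recovery from Fourier samples. All these statements extend to the averaged iterates of (1.2). The upper bound follows the idea of [11]. The new step is a lower bound on the energy that the iteration must dissipate when the penalty is small.

Second, we propose a scheme, ABOSVS-W, with objective error $O(k^{-1}\log^2k)$ uniformly in $N$ whenever $\|A\|$, $\|f\|$ and $\|u^*\|_\infty$ are bounded (Theorem 3.10). Its bound contains the total variation of $u^*$ in place of $\|Bu^*\|^2$. It needs neither a horizon nor a penalty parameter.

The design of ABOSVS-W draws on several earlier ideas. Pairing a multiscale representation with an $\ell_1$–$\ell_\infty$ solver, and letting the primal variables weight the dual metric, come from Sherman's work on maximum flow [17, 18]; see also [12]. We use diagonal metrics in the manner of [16], driven by running maxima as in [10], and do not need area convexity. The predictor step follows [3], and shrinking the proximal center is a form of the stabilization in [9].

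### 1.1 Outline of the paper

Section 2 states the two algorithms, and Section 3 proves the bounds for them. Section 4 derives exact rates for denoising and Fourier sampling. Section 5 concludes.

### 1.2 Notation and terminologies

Let $N=2^J$ with $J\ge1$, $h=1/N$ and $\Omega=(h\mathbb Z/\mathbb Z)^d$. We write $\int g=h^d\sum_{x\in\Omega}g(x)$. Inner products, adjoints and the norms $\|\cdot\|_p$ on $\Omega$ refer to this measure, and $\|\cdot\|=\|\cdot\|_2$. The operator $A$ maps into a Euclidean space, and $L=\|A\|^2$. Put

$$\partial_qu=h^{-1}\big(u(\cdot+h\mathbf e_q)-u\big),\qquad Bu=(\partial_1u,\dots,\partial_du),\qquad\|u\|_{TV}=\int|Bu|.$$

Let $V=\{\lambda:|\lambda(x)|\le\nu\text{ for all }x\}$, and let $\Pi$ be the pointwise projection onto $V$.

Fix a minimizer $u^*$ and a dual solution $\lambda^*\in\partial\psi(Bu^*)$, so that $\nabla H(u^*)=-B^T\lambda^*$. Expanding $H$ at $u^*$ gives

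$$\mathcal G(u):=F(u)-F(u^*)=\tfrac12\|A(u-u^*)\|^2+\int\big(\nu|Bu|-\lambda^*\!\cdot Bu\big).\tag{1.4}$$

Both terms are nonnegative. Following [11], we define

$$\mathcal E(R)=\inf\{\mathcal G(u):\|Bu\|\le R\}.$$

For an integer $\ell\ge0$, let $u^{[\ell]}(x)$ be the mean of $u(x+y)$ over the grid points $y\in[0,2^{-\ell})^d$. Thus $u^{[\ell]}=u$ for $\ell\ge J$. This averaging increases neither $\|\cdot\|_p$ nor $\|\cdot\|_{TV}$, and telescoping gives

$$\begin{gathered}\|\partial_qu^{[\ell]}\|_p\le2^{\ell+1}\|u\|_p,\qquad\|u^{[\ell]}-u\|_1\le d\,2^{-\ell}\|u\|_{TV},\\ \|u^{[\ell]}-u\|^2\le2d\,2^{-\ell}\|u\|_\infty\|u\|_{TV}.\end{gathered}\tag{1.5}$$

## 2. Proposed algorithms

Both algorithms use the stepsize rule of [5], with parameters $C>0$, $\sigma>1$ and $0<\eta_{\min}\le L$. The first trial curvature is any $L_1\in[\eta_{\min},L]$. For $i>1$ it is the safeguarded BB value

$$L_i=\max\Big\{\eta_{\min},\frac{\|A(u_i-u_{i-1})\|^2}{\|u_i-u_{i-1}\|^2}\Big\},\tag{2.1}$$

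with $0/0=0$. Let $S_0=0$. Given a trial value $L_i$, define $a_i>0$, $S_i$, $\alpha_i$ and $u_i^{md}$ by

$$L_ia_i^2=S_{i-1}+a_i=S_i,\qquad\alpha_i=a_i/S_i,\qquad u_i^{md}=(1-\alpha_i)u_i^{ag}+\alpha_iu_i.\tag{2.2}$$

In the notation of [5], $L_i=\eta_{0,i}$ and $a_i=1/\eta_i$. The aggregated iterates are

$$u^{ag}_{j+1}=\frac1{S_j}\sum_{i\le j}a_iu_{i+1},\qquad w^{ag}_{j+1}=\frac1{S_j}\sum_{i\le j}a_iw_{i+1}.\tag{2.3}$$

All initial vectors are zero.

---

**Algorithm 1** ABOSVS-II [5] with penalty scale $\rho$

Choose $K\ge2$ and $\rho>0$. Set $\beta=\rho K/\eta_{\min}$ and $\gamma=\rho\,\eta_{\min}/K$.

**For** $i=1,\dots,K-1$, starting from the trial value above:

// *Backtracking*

1. Compute (2.2) and
$$u_{i+1}=\arg\min_u\Big\{a_i\langle\nabla H(u_i^{md})+B^T\lambda_i,u\rangle+\tfrac12\|u-u_i\|^2+\tfrac\beta2\|Bu-w_i\|^2\Big\},$$
$$\Gamma_i=\|u_{i+1}-u_i\|^2+\beta\|Bu_{i+1}-w_i\|^2-L_i^{-1}\|A(u_{i+1}-u_i)\|^2.$$
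2. If $\sum_{j\le i}\Gamma_j<-C$, multiply $L_i$ by $\sigma$ and repeat step 1.

// *Updating iterates*

3. Compute
$$w_{i+1}=\arg\min_w\Big\{a_i\psi(w)-a_i\langle\lambda_i,w\rangle+\tfrac\beta2\|Bu_{i+1}-w\|^2\Big\},$$
$$\lambda_{i+1}=\lambda_i+\gamma a_i(Bu_{i+1}-w_{i+1}),$$
and update (2.3).

**Output** $(u_K^{ag},w_K^{ag})$.

---

For $\rho=1$ this is the penalty rule (2.4) of [5]. Other values of $\rho$ amount to replacing $B$ by $\sqrt\rho B$ and $\psi$ by $\psi(\cdot/\sqrt\rho)$, which does not change the problem.

The second algorithm uses the periodic Daubechies basis with four filter coefficients [8]. Put

$$\mathsf a(z)=\tfrac12(1+z)^2\Big(1+\tfrac{\sqrt3-1}2(1-z)\Big),\qquad X_1(z)=\mathsf a(z),\qquad Y_1(z)=z^3\mathsf a(-1/z),$$

and let $X_{r+1}(z)=\mathsf a(z)X_r(z^2)$ and $Y_{r+1}(z)=\mathsf a(z)Y_r(z^2)$. We identify polynomials with their coefficient sequences.

The wavelets of level $j\in\{0,\dots,J-1\}$ are obtained as follows, with $r=J-j$. Take a $d$-fold tensor product of the sequences $X_r$ and $Y_r$ that has at least one factor $Y_r$. Multiply it by $2^{jd/2}$, shift it by an element of $2^r\mathbb Z^d$, and periodize it modulo $N$. This gives $(2^d-1)2^{jd}$ images $\phi_I$, $I\in\mathcal I_j$. The wavelets of all levels, together with the constant image $1$, form an orthonormal basis.

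Sums over $I$ run over the wavelets only. We write

$$u_I=\langle u,\phi_I\rangle,\qquad b_I=\|\phi_I\|_{TV},\qquad\pi_I=2^{-(d+1)(j+1)}\quad(I\in\mathcal I_j),$$

so that $\sum_I\pi_I\le1$. The algorithm keeps an amplitude $M_{i,I}>0$ for each wavelet, and the pixelwise weight

$$W_i(x)=\frac1{4\nu}\sum_IM_{i,I}|B\phi_I(x)|.\tag{2.4}$$

This weight is positive, because the fields $B\phi_I$ span all gradients. We set $\|\lambda\|_W^2=\int W|\lambda|^2$.

---

**Algorithm 2** ABOSVS with wavelet weights (ABOSVS-W)

Set $s_0=0$ and $M_{0,I}=C\pi_I/(\nu b_I)$.

**For** $i=1,\dots,k$, starting from the trial value above:

// *Backtracking*

1. Compute (2.2), $s_i=\max\{s_{i-1},a_i\}$, $\tilde u_i=(s_{i-1}/s_i)u_i$, and
$$\mu_i=\Pi\big(\lambda_i+a_iB\tilde u_i/W_{i-1}\big),\qquad g_i=\nabla H(u_i^{md})+B^T\mu_i,$$
$$u_{i+1}=\arg\min_u\Big\{a_i\langle g_i,u\rangle+\tfrac12\|u-u_i\|^2+4\nu s_i^2\sum_I\frac{b_I}{M_{i,I}}(u-\tilde u_i)_I^2\Big\}.$$
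Here $M_{i,I}$ is the least number $\ge M_{i-1,I}$ for which the minimizer satisfies $s_i|(u_{i+1})_I|\le M_{i,I}$. Put
$$\Gamma_i=\|u_{i+1}-u_i\|^2+\|\mu_i-\lambda_i\|_{W_{i-1}}^2-L_i^{-1}\|A(u_{i+1}-u_i)\|^2.$$
2. If $\sum_{j\le i}\Gamma_j<-C$, multiply $L_i$ by $\sigma$ and repeat step 1.

// *Updating iterates*

3. Compute $\lambda_{i+1}=\Pi(\lambda_i+a_iBu_{i+1}/W_{i-1})$, $u_{i+1}^{ag}$ and $W_i$.

**Output** $u_{k+1}^{ag}$.

---

We make three remarks. First, by Moreau's identity, each projection is a shrinkage step followed by a multiplier update as in (1.2), with the pixelwise penalty $a_i/W_{i-1}(x)$.

Second, step 1 is explicit. Fix $I$ and put

$$z_i=s_{i-1}(u_i)_I,\qquad\xi=s_i(u_i-a_ig_i)_I,\qquad\xi'=8\nu b_Is_i^2.$$

With amplitude $M$, the minimizer has $z_{i+1}=(M\xi+\xi'z_i)/(M+\xi')$. This is bounded and continuous in $M$, so the least admissible $M$ exists. Either it equals $M_{i-1,I}$, or it solves one of the quadratic equations $M(M+\xi')=\pm(M\xi+\xi'z_i)$. In both cases

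$$M_{i,I}=\max\{M_{i-1,I},|z_{i+1}|\}.\tag{2.5}$$

Third, for fixed $d$ each pixel meets a bounded number of wavelets per level. A trial therefore costs $O(n\log n)$ operations, plus the same products with $A$ and $A^T$ as in Algorithm 1.

## 3. Convergence analysis

The first two lemmas hold for both algorithms. They are essentially contained in [5], except that we retain the last term of (3.1).

**Lemma 3.1.** *The line search terminates with $\eta_{\min}\le L_i\le\sigma L$, and*

$$\frac{i^2}{4\sigma L}\le S_i\le\frac{i^2}{\eta_{\min}},\qquad\frac i{2\sigma L}\le a_i\le\sqrt{\frac{S_i}{\eta_{\min}}}\le\frac i{\eta_{\min}}.$$

*Proof.* The first trial value lies in $[\eta_{\min},L]$. Any value $L_i\ge L$ gives $\Gamma_i\ge0$ and is accepted. By (2.2), the difference $\sqrt{S_i}-\sqrt{S_{i-1}}=a_i/(\sqrt{S_i}+\sqrt{S_{i-1}})$ lies between $\frac12L_i^{-1/2}$ and $L_i^{-1/2}$. Sum over $i$ and use $a_i=\sqrt{S_i/L_i}$. □

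**Lemma 3.2.** *For every image $v$,*

$$\begin{aligned}S_iH(u_{i+1}^{ag})\le{}&S_{i-1}H(u_i^{ag})+a_iH(v)+a_i\langle\nabla H(u_i^{md}),u_{i+1}-v\rangle\\&+\frac1{2L_i}\|A(u_{i+1}-u_i)\|^2-\frac{a_i}2\|A(u_i^{md}-v)\|^2.\end{aligned}\tag{3.1}$$

*Proof.* The linearization of $H$ at $u_i^{md}$ is $\hat H(u)=H(u)-\frac12\|A(u-u_i^{md})\|^2$. Since $u_{i+1}^{ag}-u_i^{md}=\alpha_i(u_{i+1}-u_i)$ and $S_i\alpha_i^2=1/L_i$,

$$S_iH(u_{i+1}^{ag})=S_{i-1}\hat H(u_i^{ag})+a_i\hat H(u_{i+1})+\frac1{2L_i}\|A(u_{i+1}-u_i)\|^2.$$

Now use $\hat H(u_i^{ag})\le H(u_i^{ag})$ and $\hat H(u_{i+1})=\hat H(v)+\langle\nabla H(u_i^{md}),u_{i+1}-v\rangle$. □

We turn to Algorithm 1. Write

$$r_i=Bu_{i+1}-w_{i+1},\qquad\delta_i=w_{i+1}-w_i,\qquad t_i=\gamma a_i^2/\beta\le(i/K)^2.$$

The optimality conditions of the two subproblems are

$$p_i:=\lambda_i+\frac\beta{a_i}r_i\in\partial\psi(w_{i+1}),\qquad a_i\nabla H(u_i^{md})+u_{i+1}-u_i+B^T(a_ip_i+\beta\delta_i)=0.\tag{3.2}$$

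We have $\lambda_{i+1}=\lambda_i+\gamma a_ir_i=(1-t_i)\lambda_i+t_ip_i$. Hence

$$\lambda_{j+1}\in V,\qquad Bu_{j+1}^{ag}-w_{j+1}^{ag}=\frac{\lambda_{j+1}}{\gamma S_j}.\tag{3.3}$$

Define

$$Q_j=\sum_{i\le j}(a_ip_i+\beta\delta_i)=\sum_{i\le j}(a_i\lambda_i+\beta r_i)+\beta w_{j+1},$$

$$\mathcal D_j(v)=\sum_{i\le j}\Big(a_i\|A(u_i^{md}-v)\|^2+\beta(1-t_i)\|r_i\|^2\Big).$$

The quantity $\mathcal D_j$ consists of dissipation terms that the line search cannot spend.

**Lemma 3.3.** *For all $v$, $w$ and $1\le j<K$, Algorithm 1 satisfies*

$$\begin{aligned}&S_jH(u_{j+1}^{ag})+\sum_{i\le j}a_i\psi(w_{i+1})+\frac12\Big(\|u_{j+1}-v\|^2+\beta\|w_{j+1}-w\|^2+\frac{\|\lambda_{j+1}\|^2}\gamma+\mathcal D_j(v)\Big)\\&\qquad\le S_j\big(H(v)+\psi(w)\big)+\langle Q_j,Bv-w\rangle+\frac12\big(\|v\|^2+\beta\|w\|^2+C\big).\end{aligned}\tag{3.4}$$

*Proof.* By (3.2),

$$\begin{aligned}&a_i\langle\nabla H(u_i^{md}),u_{i+1}-v\rangle+a_i\big(\psi(w_{i+1})-\psi(w)\big)\le\langle a_ip_i+\beta\delta_i,Bv-w\rangle\\&\qquad-\langle u_{i+1}-u_i,u_{i+1}-v\rangle-\beta\langle\delta_i,w_{i+1}-w\rangle-a_i\langle\lambda_i,r_i\rangle-\beta\langle r_i+\delta_i,r_i\rangle.\end{aligned}$$

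Apply the three-point identity to the first two terms of the second line, and use

$$-a_i\langle\lambda_i,r_i\rangle=\frac{\|\lambda_i\|^2-\|\lambda_{i+1}\|^2}{2\gamma}+\frac{\beta t_i}2\|r_i\|^2.$$

The terms of that line which do not telescope add up to

$$-\tfrac12\|u_{i+1}-u_i\|^2-\tfrac\beta2\|r_i+\delta_i\|^2-\tfrac\beta2(1-t_i)\|r_i\|^2.$$

Since $r_i+\delta_i=Bu_{i+1}-w_i$, the first two of them combine with the term containing $L_i$ in (3.1) to give $-\Gamma_i/2$. Sum over $i\le j$ and use $\sum_{i\le j}\Gamma_i\ge-C$. □

For the two-sided estimate we assume that, for some $\Lambda\ge1$,

$$L\le\Lambda,\qquad F(0)\le\Lambda,\qquad\|u^*\|_\infty\le\Lambda,\qquad\|u^*\|_{TV}\ge1/\Lambda.\tag{3.5}$$

Until the end of Corollary 3.6, a *constant* is a positive number that depends only on $d,\nu,\sigma,C,\eta_{\min},\Lambda$. The symbols $\lesssim$ and $\gtrsim$ hide such constants. In particular, constants do not depend on $N$, $K$ or $\rho$.

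The next lemma is the main step. With a small penalty, the multiplier needs a long time to build up, and during this time the iteration must dissipate a definite amount of energy.

**Lemma 3.4.** *Assume (3.5). There are constants $\theta_0,\theta_1\in(0,1)$ such that the following statements hold for $K\ge1/\theta_1$.*

*(i) If $\rho\le\theta_0/K$, then $\mathcal G(u_K^{ag})\ge\theta_1$.*

*(ii) If $\theta_0/K\le\rho\le\theta_1$ and $\mathcal G(v)\le\theta_1$, then $\mathcal D_{K-1}(v)\ge\theta_1K/\rho$.*

*Proof.* We first construct a test image. We have

$$\langle\nabla H(u^*),u^*\rangle=-\nu\|u^*\|_{TV}\le-\nu/\Lambda.$$

Hence, for a small constant $\epsilon$, the image $\chi_0=(1+\epsilon)u^*$ satisfies $H(\chi_0)\le H(u^*)-\epsilon\nu/(2\Lambda)$. Moreover $\|u^*\|_{TV}\le\Lambda/\nu$, and $\nabla H$ is bounded by a constant on balls of constant radius. By (1.5), the image $\chi=\chi_0^{[\ell]}$ with a sufficiently large constant $\ell$ therefore satisfies

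$$\|\chi\|+\|B\chi\|_\infty\lesssim1,\qquad H(u^*)-H(\chi)\gtrsim1,\qquad-\langle\nabla H(u^*),\chi\rangle\gtrsim1.\tag{3.6}$$

Also, (3.4) with $v=0$ and $w=0$ gives

$$\sum_{i\le j}a_i\psi(w_{i+1})+\|u_{j+1}\|^2+\beta\|w_{j+1}\|^2+\gamma^{-1}\|\lambda_{j+1}\|^2+\mathcal D_j(0)\lesssim S_j\lesssim j^2.\tag{3.7}$$

(i) Since $1-t_i\ge1/K$ for $i<K$, (3.7) yields

$$\|\lambda_i\|^2\lesssim\rho K,\qquad\beta\|w_K\|^2\lesssim K^2,\qquad\beta\sum_{i<K}\|r_i\|^2\lesssim K^3.$$

By the Cauchy–Schwarz inequality, $\|Q_{K-1}\|\lesssim K^2\sqrt{\rho K}$. Taking $(v,w)=(\chi,0)$ in (3.4), we obtain

$$H(u_K^{ag})-H(\chi)\lesssim\sqrt{\rho K}+K^{-2}.$$

For small $\theta_0$ and large $K$, (3.6) and the convexity of $H$ now give

$$1\lesssim H(u^*)-H(u_K^{ag})\le\|Au^*-f\|\,\|A(u_K^{ag}-u^*)\|.$$

Then $\mathcal G(u_K^{ag})\gtrsim1$ by (1.4). This fixes $\theta_0$.

(ii) Write $\mathcal D=\mathcal D_{K-1}(v)$. Summing (3.2) gives

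$$\sum_{i\le j}a_i\nabla H(u_i^{md})+u_{j+1}+B^TQ_j=0.$$

Take the inner product with $\chi/S_j$ and substitute

$$\nabla H(u_i^{md})=\nabla H(u^*)+A^TA(v-u^*)+A^TA(u_i^{md}-v).$$

By (1.4), (3.6) and the Cauchy–Schwarz inequality,

$$1\lesssim\sqrt{\mathcal G(v)}+\sqrt{\mathcal D/S_j}+\frac{\|u_{j+1}\|+|\langle Q_j,B\chi\rangle|}{S_j}.\tag{3.8}$$

Let $K^{2/3}\le T\le K/2$. Since $\sum_{T/2\le i\le T}a_i\gtrsim T^2$, (3.7) provides an integer $j\in[T/2,T]$ with $\|w_{j+1}\|_1\lesssim1$. For $i\le j$ we have $t_i\le1/4$, so $\beta\sum_{i\le j}\|r_i\|^2\le2\mathcal D$. With $\bar\lambda=\max_{i\le j}\|\lambda_i\|$, it follows that

$$\frac{|\langle Q_j,B\chi\rangle|}{S_j}\lesssim\bar\lambda+\sqrt{\frac{\beta\mathcal D}{T^3}}+\frac\beta{T^2}\lesssim\bar\lambda+\sqrt{\frac{\rho\mathcal D}K}+K^{-1/3}.$$

Also $\|u_{j+1}\|/S_j\lesssim1/T$ by (3.7). For small $\theta_1$, (3.8) therefore becomes

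$$1\le c_1\Big(\frac{\sqrt{\mathcal D}}T+\sqrt{\frac{\rho\mathcal D}K}+\bar\lambda\Big)\tag{3.9}$$

with a constant $c_1$. From (3.7) and from $\lambda_i=\gamma\sum_{l<i}a_lr_l$, respectively, we get the two bounds

$$\bar\lambda\le c_2T\sqrt{\frac\rho K},\qquad\bar\lambda\le c_2\frac{T^{3/2}}K\sqrt{\frac{\rho\mathcal D}K}.$$

Choose

$$T_0=\min\Big\{\frac{\sqrt{\theta_0}}2,\frac1{2c_1c_2}\Big\}\sqrt{\frac K\rho},\qquad T=\max\{T_0,K^{2/3}\}.$$

Then $T\le K/2$ for $K\ge8$. If $T=T_0$, the first bound gives $c_1\bar\lambda\le1/2$. Otherwise the second gives $\bar\lambda\le c_2\sqrt{\rho\mathcal D/K}$. In both cases $1/T\lesssim\sqrt{\rho/K}$, so (3.9) implies $1\lesssim\sqrt{\rho\mathcal D/K}$. Decreasing $\theta_1$ completes the proof. □

We can now bound the error

$$\operatorname{Err}_K(\rho)=\mathcal G(u_K^{ag})+\|Bu_K^{ag}-w_K^{ag}\|$$

from both sides.

**Theorem 3.5.** *Assume (3.5). There are constants $\theta\in(0,1)$ and $c$ with the following property. Let $1\le R\le\theta K$, and suppose that some image $v$ satisfies*

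$$\|v\|\le R,\qquad\|Bv\|\le R,\qquad\mathcal G(v)\le R/K.\tag{3.10}$$

*Then Algorithm 1 satisfies*

$$\min\{R/K,\ \mathcal E(cR)\}\le\inf_{\rho>0}\operatorname{Err}_K(\rho)\le\operatorname{Err}_K(1/R)\le cR/K.\tag{3.11}$$

*If, in addition, the set $Z=\{x:|\lambda^*(x)|>(1-\zeta)\nu\}$ has measure at most $\theta$ for some $\zeta\in(0,1]$, then for every $\rho>0$,*

$$\mathcal G(u_K^{ag})\ge\min\{\zeta R/K,\ \mathcal E(cR)\}.\tag{3.12}$$

*Proof.* By convexity and (3.3),

$$\sum_{i\le j}a_i\psi(w_{i+1})\ge S_j\psi(w_{j+1}^{ag})\ge S_j\psi(Bu_{j+1}^{ag})-\nu\|\lambda_{j+1}\|/\gamma.$$

Insert this into (3.4) with $w=Bv$, and use $2\nu\|\lambda_{j+1}\|-\|\lambda_{j+1}\|^2\le\nu^2$. For $j<K$ we obtain

$$\begin{aligned}2S_j\mathcal G(u_{j+1}^{ag})+\beta\|w_{j+1}-Bv\|^2&\le2S_j\mathcal G(v)+\|v\|^2+\beta\|Bv\|^2+C+\nu^2/\gamma\\&\lesssim K(R+\rho R^2+1/\rho).\end{aligned}\tag{3.13}$$

By (3.3) we also have

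$$\|Bu_K^{ag}-w_K^{ag}\|_\infty\lesssim1/(\rho K).\tag{3.14}$$

Taking $\rho=1/R$ proves the upper bound.

For the lower bounds, let $\theta\le\theta_1$. Then $K\ge1/\theta_1$ and $\mathcal G(v)\le\theta_1$. We distinguish three cases.

*Case 1: $\rho\le\theta_0/K$.* Lemma 3.4(i) gives $\mathcal G(u_K^{ag})\ge\theta_1\ge R/K$.

*Case 2: $\theta_0/K\le\rho\le\theta/R$.* The implied constants in this case do not depend on $\theta$. Put

$$P=\int\min\big\{|Bu_K^{ag}|,\ |Bu_K^{ag}-w_K^{ag}|\big\}.$$

Then $\psi(w_K^{ag})\ge\psi(Bu_K^{ag})-\nu P$. Lemma 3.4(ii) and (3.4) with $w=Bv$ give

$$\theta_1K/\rho\le\mathcal D_{K-1}(v)\le2S_{K-1}\big(\mathcal G(v)+\nu P\big)+\|v\|^2+\beta\|Bv\|^2+C\lesssim K^2P+KR.$$

Since $KR\le\theta K/\rho$, a sufficiently small $\theta$ yields

$$P\gtrsim\frac1{\rho K}\ge\frac R{\theta K}.$$

Hence $\|Bu_K^{ag}-w_K^{ag}\|\ge P\ge R/K$ for small $\theta$.

Under the additional hypothesis, we estimate the integrand of $P$ by (3.14) on $Z$ and by (1.4) off $Z$. This gives

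$$P\lesssim\frac\theta{\rho K}+\frac{\mathcal G(u_K^{ag})}\zeta.$$

For small $\theta$ the first term can be absorbed. Then $\mathcal G(u_K^{ag})\gtrsim\zeta R/(\theta K)$, and so $\mathcal G(u_K^{ag})\ge\zeta R/K$ after decreasing $\theta$ once more. We now fix $\theta$.

*Case 3: $\rho\ge\theta/R$.* Dividing (3.13) by $\beta$ gives

$$\|w_{j+1}-Bv\|^2\lesssim R/\rho+R^2+\rho^{-2}\lesssim R^2\qquad(j<K).$$

Thus $\|w_K^{ag}\|\lesssim R$, and (3.14) gives $\|Bu_K^{ag}\|\le cR$. Therefore $\mathcal G(u_K^{ag})\ge\mathcal E(cR)$. □

**Corollary 3.6.** *Theorem 3.5 also holds for ADMM (1.2) with $w_1=\lambda_1=0$, where $u_K^{ag}$ and $w_K^{ag}$ denote the arithmetic means of $u_2,\dots,u_K$ and $w_2,\dots,w_K$.*

*Proof.* Set $a_i=K$, $S_j=Kj$, $\beta=\rho K$, $\gamma=\rho/K$ and $u_i^{md}=u_{i+1}$. Then $p_i=\lambda_{i+1}$, (3.2) holds without the term $u_{i+1}-u_i$, and (3.3) is unchanged. By convexity, (3.1) holds without the term containing $L_i$.

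Since $\lambda_i\in\partial\psi(w_i)$ for all $i\ge1$, monotonicity gives $\langle r_i,\delta_i\rangle\ge0$. Hence $\|r_i+\delta_i\|\ge\|r_i\|$. The proof of Lemma 3.3 then yields (3.4) without $\|u_{j+1}-v\|^2$, and with $1$ in place of $1-t_i$ in $\mathcal D_j$.

Taking $v=0$ and $w=0$ gives $\|\lambda_{j+1}\|+\rho\|w_{j+1}\|\lesssim\sqrt{\rho j}$. Since $Q_j=K(\sum_{i\le j}\lambda_{i+1}+\rho w_{j+1})$, we get

$$\|Q_j\|/S_j\lesssim\sqrt{\rho j}.$$

Lemma 3.4(i) follows as before. For part (ii), use (3.8), now without $\|u_{j+1}\|$, at $j=\lfloor\theta_2/\rho\rfloor$. Here $\theta_2\le\theta_0/2$ is a small constant and $\theta_1\le\theta_2$, so that $1\le j\le K/2$. We obtain $\mathcal D\gtrsim S_j\gtrsim K/\rho$.

The proof of Theorem 3.5 uses only these facts and $S_{K-1}\asymp K^2$. □

We now analyze Algorithm 2. An increase of an amplitude enlarges the dual metric, which adds to the error bound. The next lemma shows that the primal step compensates for this increase.

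**Lemma 3.7.** *Let $z_1=0$, $M_0>0$, $M_i=\max\{M_{i-1},|z_{i+1}|\}$ and $0<s_1\le\dots\le s_k$. Then*

$$\sum_{i\le k}\frac{(z_{i+1}-z_i)z_{i+1}}{M_i}\ge\frac{M_k-M_0}4+\frac14\sum_{i\le k}\frac{(z_{i+1}-z_i)^2}{M_i},\tag{3.15}$$

$$\Big|\sum_{i\le k}\frac{s_i(z_{i+1}-z_i)}{M_i}\Big|\le s_k\Big(2+\log\frac{M_k}{M_0}\Big).\tag{3.16}$$

*Proof.* Twice the left side of (3.15) equals

$$\frac{z_{k+1}^2}{M_k}+\sum_{i\le k}\Big[z_i^2\Big(\frac1{M_{i-1}}-\frac1{M_i}\Big)+\frac{(z_{i+1}-z_i)^2}{M_i}\Big].$$

Suppose $\epsilon=M_i-M_{i-1}>0$. Then $|z_{i+1}|=M_i$, and the Cauchy–Schwarz inequality gives

$$\frac{\epsilon z_i^2}{M_{i-1}M_i}+\frac{(z_{i+1}-z_i)^2}{2M_i}\ge\frac{M_i^2}{M_{i-1}M_i/\epsilon+2M_i}=\frac{\epsilon M_i}{M_i+\epsilon}\ge\frac\epsilon2.$$

The resulting bound is trivial when $\epsilon=0$. Summation proves (3.15).

The sum in (3.16) equals

$$\frac{s_kz_{k+1}}{M_k}+\sum_{i=2}^kz_i\Big(\frac{s_{i-1}}{M_{i-1}}-\frac{s_i}{M_i}\Big).$$

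Since $|z_i|\le M_{i-1}$, the $i$-th summand has modulus at most

$$s_i-s_{i-1}+s_i\Big(1-\frac{M_{i-1}}{M_i}\Big)\le s_i-s_{i-1}+s_k\log\frac{M_i}{M_{i-1}}.$$

Summing and using $|z_{k+1}|\le M_k$ proves (3.16). □

**Lemma 3.8.** *For every image $v$ and every $k\ge1$, Algorithm 2 satisfies*

$$S_k\big(F(u_{k+1}^{ag})-F(v)\big)\le\frac{\|v\|^2+5C}2+8\nu s_k\sum_Ib_I|v_I|\log\Big(e+\frac{22\,\nu s_kb_I|v_I|}{C\pi_I}\Big).\tag{3.17}$$

*Proof.* Choose $\lambda\in V$ with $\psi(Bu_{k+1}^{ag})=\langle\lambda,Bu_{k+1}^{ag}\rangle$. Since $\psi(Bv)\ge\langle\mu_i,Bv\rangle$, Lemma 3.2 bounds the left side of (3.17) by

$$\sum_{i\le k}\Big[a_i\langle\lambda-\mu_i,Bu_{i+1}\rangle+a_i\langle g_i,u_{i+1}-v\rangle+\frac1{2L_i}\|A(u_{i+1}-u_i)\|^2\Big].\tag{3.18}$$

Put $z_{i,I}=s_{i-1}(u_i)_I$ and $E_i=2\nu\sum_Ib_I(z_{i+1,I}-z_{i,I})^2/M_{i,I}$.

We begin with the first term of (3.18). The two projections give, with all norms weighted by $W_{i-1}$,

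$$2a_i\langle\lambda-\lambda_{i+1},Bu_{i+1}\rangle\le\|\lambda-\lambda_i\|^2-\|\lambda-\lambda_{i+1}\|^2-\|\lambda_{i+1}-\lambda_i\|^2,$$

$$2a_i\langle\lambda_{i+1}-\mu_i,B\tilde u_i\rangle\le\|\lambda_{i+1}-\lambda_i\|^2-\|\lambda_{i+1}-\mu_i\|^2-\|\mu_i-\lambda_i\|^2.$$

We have $a_i\le s_i$ and $s_iB(u_{i+1}-\tilde u_i)=\sum_I(z_{i+1,I}-z_{i,I})B\phi_I$. Young's inequality therefore gives

$$\begin{aligned}a_i\langle\lambda_{i+1}-\mu_i,B(u_{i+1}-\tilde u_i)\rangle&\le\sum_I\int|B\phi_I|\Big(\frac{2\nu(z_{i+1,I}-z_{i,I})^2}{M_{i,I}}+\frac{M_{i,I}}{8\nu}|\lambda_{i+1}-\mu_i|^2\Big)\\&=E_i+\tfrac12\|\lambda_{i+1}-\mu_i\|_{W_i}^2.\end{aligned}$$

Combine these three bounds and sum over $i$. The weights $W_i$ are nondecreasing, and two elements of $V$ differ by at most $2\nu$ at each pixel. So the terms containing $\lambda$ contribute at most $2\nu^2\int W_k$, and the same is true of the terms containing $\lambda_{i+1}-\mu_i$. By (2.4),

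$$\sum_ia_i\langle\lambda-\mu_i,Bu_{i+1}\rangle\le\nu\sum_Ib_IM_{k,I}+\sum_iE_i-\frac12\sum_i\|\mu_i-\lambda_i\|_{W_{i-1}}^2.\tag{3.19}$$

For the second term of (3.18), the optimality condition for $u_{i+1}$ gives

$$a_i\langle g_i,u_{i+1}-v\rangle=-\langle u_{i+1}-u_i,u_{i+1}-v\rangle-8\nu\sum_Ib_I\frac{(z_{i+1,I}-z_{i,I})(z_{i+1,I}-s_iv_I)}{M_{i,I}}.$$

By (2.5), Lemma 3.7 applies to each $I$. With $y_I=8s_k|v_I|$, we obtain

$$\begin{aligned}\sum_ia_i\langle g_i,u_{i+1}-v\rangle\le{}&\frac12\|v\|^2-\frac12\sum_i\|u_{i+1}-u_i\|^2-\sum_iE_i\\&+\nu\sum_Ib_I\Big[2M_{0,I}-2M_{k,I}+y_I\Big(2+\log\frac{M_{k,I}}{M_{0,I}}\Big)\Big].\end{aligned}\tag{3.20}$$

Insert (3.19) and (3.20) into (3.18). The terms $E_i$ cancel, and the remaining squared increments add up to $-\frac12\sum_i\Gamma_i\le C/2$. The coefficient of $\nu b_I$ is

$$2M_{0,I}-M_{k,I}+y_I\Big(2+\log\frac{M_{k,I}}{M_{0,I}}\Big)\le2M_{0,I}+y_I\log\Big(e+\frac{e\,y_I}{M_{0,I}}\Big),$$

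as one sees by maximizing over $M_{k,I}>0$. Finally, use $\nu b_IM_{0,I}=C\pi_I$, $\sum_I\pi_I\le1$ and $8e<22$. □

It remains to compare the sum in (3.17) with the total variation. In the continuum, estimates of the following kind are classical; see [7]. We include a discrete proof, in which $c_d$ denotes numbers that depend only on $d$.

**Lemma 3.9.** *For every image $u$, every $\ell\ge0$ and every level $j$,*

$$\sum_{I\in\mathcal I_j}b_I|(u^{[\ell]})_I|\le c_d\min\{1,2^{\ell-j}\}\|u\|_{TV}.$$

*Proof.* Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients of a polynomial. If $X'(z)=\mathsf a(z)X(z^2)$, then

$$(1-z)^2X'(z)=\tfrac14\big(1+\sqrt3+(1-\sqrt3)z\big)(1-z^2)^2X(z^2),$$

$$(1-z)X'(z)=\tfrac{1+z}2(1-z^2)X(z^2)+\tfrac{\sqrt3-1}4(1-z^2)^2X(z^2).$$

By the first identity, $|(1-z)^2X_r|_1$ decreases by at least the factor $\sqrt3/2$ at each step. The second then shows that $|(1-z)X_r|_1$ is bounded in $r$. The same holds for $Y_r$. Hence $X_r$ and $Y_r$ have uniformly bounded coefficients, and each has at most $3\cdot2^r$ of them. Periodization does not increase $\ell_1$ norms. With $r=J-j$, it follows that

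$$b_I\le c_d\,h^{d-1}2^{jd/2}2^{r(d-1)}=c_d\,2^{j-jd/2}\qquad(I\in\mathcal I_j).$$

The polynomial $Y_r$ is divisible by $(1-z)^2$. For $m=1,2$, the coefficients of $Y_r/(1-z)^m$ are $m$-fold partial sums of those of $Y_r$, so they are $O(2^{mr})$. Sum by parts $m$ times in a direction in which $\phi_I$ has the factor $Y_r$. Before periodization, each lattice point lies in a bounded number of the shifted supports. Since $h^m2^{mr}=2^{-mj}$, every image $v$ satisfies

$$\sum_{I\in\mathcal I_j}|v_I|\le c_d\,2^{jd/2-mj}\sum_q\|\partial_q^mv\|_1.$$

For $v=u^{[\ell]}$ we have $\|\partial_qv\|_1\le\|u\|_{TV}$. Applying (1.5) to $\partial_qu$ gives $\|\partial_q^2v\|_1\le2^{\ell+1}\|u\|_{TV}$. The cases $m=1$ and $m=2$ now give the two bounds. □

**Theorem 3.10.** *For every instance of (1.1) and every $k\ge1$, Algorithm 2 satisfies*

$$\begin{aligned}\mathcal G(u_{k+1}^{ag})\le{}&\frac{2\sigma L(\|u^*\|^2+5C)+2F(u^*)}{k^2}\\&+c_d\sqrt{\frac{\sigma L}{\eta_{\min}}}\ \frac{\nu\|u^*\|_{TV}}k\ \ell_k\Big(\ell_k+\log\Big(e+\frac{k\nu\|u^*\|_{TV}}{\eta_{\min}C}\Big)\Big),\end{aligned}\tag{3.21}$$

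*where*

$$\ell_k=\min\Big\{J,\ \big\lceil\log_2\big(2+2dk^4L\|u^*\|_\infty/\nu\big)\big\rceil\Big\}.$$

*In particular, if $L$, $F(0)$ and $\|u^*\|_\infty$ are at most $\Lambda$, then $\mathcal G(u_{k+1}^{ag})\le c\,k^{-1}\log^2(k+1)$, where $c$ depends only on $d,\nu,\sigma,C,\eta_{\min},\Lambda$.*

*Proof.* Take $v=(u^*)^{[\ell_k]}$. Either $v=u^*$, or (1.5) gives

$$L\|v-u^*\|^2\le\nu\|u^*\|_{TV}/k^4\le F(u^*)/k^4.$$

Since $\|v\|_{TV}\le\|u^*\|_{TV}$ and $\|Au^*-f\|^2\le2F(u^*)$, it follows that $\mathcal G(v)\le2F(u^*)/k^2$.

Now divide (3.17) by $S_k$. We have $\|v\|\le\|u^*\|$, and Lemma 3.1 gives

$$\frac1{S_k}\le\frac{4\sigma L}{k^2},\qquad s_k\le\frac k{\eta_{\min}},\qquad\frac{s_k}{S_k}\le\frac1{\sqrt{\eta_{\min}S_k}}\le\frac2k\sqrt{\frac{\sigma L}{\eta_{\min}}}.$$

By Lemma 3.9, $b_I|v_I|\le c_d\|u^*\|_{TV}$ for every $I$. Using that lemma again and the definition of $\pi_I$, we bound the sum in (3.17) by

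$$c_d\|u^*\|_{TV}\sum_{j\ge0}\min\{1,2^{\ell_k-j}\}\Big(j+\log\Big(e+\frac{k\nu\|u^*\|_{TV}}{\eta_{\min}C}\Big)\Big).$$

Summing the series proves (3.21). The last assertion follows from $\nu\|u^*\|_{TV}\le F(u^*)\le F(0)$. □

## 4. Exact rates in image reconstruction

In this section we evaluate the bounds of Theorem 3.5 on concrete problems. The results are analytic, and we report no numerical experiments. The parameters $\nu$, $\sigma$, $C$ and $\eta_{\min}\le1$ are fixed. Both corollaries apply to Algorithm 1 and to the averaged iterates of ADMM.

### 4.1 Denoising of images with edges

We identify grid images with piecewise constant functions on the torus. For uniformly bounded data, the denoising minimizers are bounded in $BV\cap L^\infty$, so they converge in $L^2$ along subsequences.

**Corollary 4.1.** *Let $A=I$, and let $f_N$ be uniformly bounded data on a sequence of grids with $N\to\infty$. Suppose that the minimizers converge in $L^2$ to a function $u_\infty$ whose jump set has positive $(d-1)$-dimensional measure. Then there are $c_-,c_+,K_0>0$ such that, for each $K\ge K_0$ and all sufficiently large $N$,*

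$$c_-K^{-2/3}\le\inf_{\rho>0}\operatorname{Err}_K(\rho)\le c_+K^{-2/3}.$$

*Proof.* Truncation at $\pm\|f_N\|_\infty$ does not increase $F$, so $\|u^*\|_\infty\le\|f_N\|_\infty$.

The restriction of a BV function to almost every line in a given direction is BV, and it jumps where the line meets the jump set [1, Section 3.11]. Hence, for some $q$, the function $u_\infty$ has a jump on a set of lines parallel to $\mathbf e_q$ of positive measure. Fatou's lemma gives $\kappa>0$ such that $\|u_\infty(\cdot+\tau\mathbf e_q)-u_\infty\|^2\ge2\kappa\tau$ for all small $\tau$. For each small dyadic $\tau$ and all large $N$, we therefore have

$$\|u^*(\cdot+\tau\mathbf e_q)-u^*\|^2\ge\kappa\tau.\tag{4.1}$$

The left side is at most $2\tau\|u^*\|_\infty\|u^*\|_{TV}$. Thus (3.5) holds with a fixed $\Lambda$ for all large $N$.

Let $K^{2/3}\le2^\ell<2K^{2/3}$ and $v=(u^*)^{[\ell]}$. By (1.5),

$$\|Bv\|^2\le\|Bv\|_\infty\|v\|_{TV}\lesssim K^{2/3},\qquad\mathcal G(v)\le H(v)-H(u^*)\lesssim\|v-u^*\|_1\lesssim K^{-2/3}.$$

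So (3.10) holds with $R=c'K^{1/3}$ for a constant $c'\ge1$, and $R\le\theta K$ for large $K$.

It remains to bound $\mathcal E(cR)$ from below. Choose a dyadic $\tau$ with

$$\frac\kappa{8c^2R^2}<\tau\le\frac\kappa{4c^2R^2}.$$

If $\|Bu\|\le cR$, then $\|u(\cdot+\tau\mathbf e_q)-u\|\le\tau cR\le\frac12\sqrt{\kappa\tau}$. Together with (4.1), this gives $\|u-u^*\|\ge\frac14\sqrt{\kappa\tau}$. By (1.4), $\mathcal E(cR)\ge\kappa\tau/32$, which is of order $K^{-2/3}$. Now apply (3.11). □

### 4.2 Square waves and Fourier sampling

Let $g(x)=\frac12$ for $0<x_1\le\frac12$, and $g(x)=-\frac12$ for $-\frac12<x_1\le0$. We consider the data $f=Ag+B^T\lambda^*$ in two cases.

- **(D)** $A=I$ and $\lambda^*=\nu(1-4|x_1|)\mathbf e_1$. Here $f=(1+8\nu)g$.
- **(F)** $A$ is the orthogonal projection onto the span of $1$, $\cos2\pi x_1$ and $\sin2\pi x_1$, and $\lambda^*=\nu\cos(2\pi x_1)\mathbf e_1$.

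**Corollary 4.2.** *For all large $K$, uniformly in $N\ge K$,*

$$\inf_{\rho>0}\mathcal G(u_K^{ag})\asymp K^{-2/3}\ \text{ in case (D)},\qquad\inf_{\rho>0}\mathcal G(u_K^{ag})\asymp K^{-4/5}\ \text{ in case (F)}.$$

*Proof.* In both cases $\lambda^*\in\partial\psi(Bg)$ and $\nabla H(g)=-B^T\lambda^*$. So we may take $u^*=g$. Since $\|g\|_{TV}=2$, (3.5) holds with a fixed $\Lambda$.

Let $\omega(x)$ be the periodic distance from $x_1$ to $\{0,\frac12\}$. In both cases $\nu-|\lambda^*|\ge16\nu\omega^2$. The set $Z$ of Theorem 3.5 therefore has measure at most $\sqrt\zeta+2h$. For large $K$, (3.12) applies with $\zeta=\theta^2/4$.

In case (D), (4.1) holds with $q=1$ and $\kappa=2$ for every dyadic $\tau\in[h,\frac12]$. The proof of Corollary 4.1 uses $\tau\asymp K^{-2/3}$, which lies in this range for large $K$. Its estimates, together with (3.11) and (3.12), give the claim.

In case (F), take $v=g^{[\ell]}$ with $2^\ell\asymp K^{2/5}$. Then $\|Bv\|^2=2^{\ell+1}$ and $\|A(v-g)\|\lesssim\|v-g\|_1\lesssim2^{-\ell}$. The field $Bv$ is supported in $\{\omega\le2^{-\ell}\}$, where it has the direction of $\lambda^*$, and $\nu-|\lambda^*|\le20\nu\omega^2$. By (1.4), $\mathcal G(v)\lesssim4^{-\ell}$. Thus (3.10) holds with $R=c'K^{1/5}$.

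Now let $\|Bu\|\le cR$. If $\|u\|_{TV}<1$, then

$$\nu<\langle\lambda^*,B(g-u)\rangle=\langle B^T\lambda^*,A(g-u)\rangle\le2\pi\nu\|A(g-u)\|,$$

so $\mathcal G(u)\gtrsim1$.

If $\|u\|_{TV}\ge1$, put $\epsilon=1/(32c^2R^2)$, which exceeds $h$ for large $K$. The set $\{\omega<\epsilon\}$ has measure at most $6\epsilon$. The integral of $|Bu|$ over it is therefore at most $cR\sqrt{6\epsilon}<\frac12$. By (1.4), $\mathcal G(u)\ge8\nu\epsilon^2$.

Hence $\mathcal E(cR)\gtrsim K^{-4/5}$, and (3.11) and (3.12) give the claim. □

Case (D) shows that, on periodic grids, the exponent $2/3$ in [11, Theorem 3.3] cannot be improved by any choice of the penalty in (1.2). On both problems, Algorithm 2 has objective error $O(K^{-1}\log^2K)$ without any tuning.

## 5. Conclusions

The growth of the bound (1.3) under grid refinement reflects a real loss of rate. In the denoising of any bounded image whose limiting solution has an edge, ABOSVS-II and averaged ADMM have, on fine grids and with the best penalty scale, an objective error plus residual of exact order $K^{-2/3}$. BB stepsizes and backtracking do not change this order. Pixelwise penalties built from wavelet amplitudes restore the rate $1/k$ up to two logarithms, at the same order of cost per iteration.

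Our lower bounds concern aggregated or averaged iterates under the stated penalty rules. They do not cover last iterates, restarts or arbitrary penalty schedules. We also do not claim that the rate of ABOSVS-W is optimal.
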